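\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\opt}{\operatorname{opt}}
\newcommand{\linint}{\operatorname{LININT}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}

\title{Sharp bounds for online learning of smooth functions with values in any normed space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For online learning of functions $f:[0,1]\to\mathbb{R}$ with $\|f'\|_q\le 1$ and $q\ge2$, Geneson (2021) showed that the optimal worst-case sum of the $(1+\epsilon)^{th}$ powers of the errors is $\Theta(\epsilon^{-1/2})$. This is also the order of the minimax regret in $1/\epsilon$ rounds of online linear optimization over an interval. We show that this is not a coincidence. Let $f$ take values in an arbitrary normed space, with its derivative measured by a symmetric convex set $K$. Let $R_K(n)$ be the sequential Rademacher complexity that governs the regret in $n$ rounds of linear optimization over $K$. We prove that the optimal error is $\Theta(R_K(\lceil 1/\epsilon\rceil)+\sqrt{r/\epsilon}+r)$ for all $\epsilon\in(0,1)$ and $q>1$, where $r=q/(q-1)$. The constants are absolute, and linear interpolation attains the bound in every space. We obtain corresponding formulas for every convex loss function and number of trials when $q\ge2$, and for absolute error on every closed set of inputs when $q=\infty$. In particular, the error has order $\epsilon^{-1}$ exactly in the Banach spaces that are not superreflexive.
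\end{abstract}

\noindent {\bf Keywords}: online learning, smooth functions, normed spaces, general loss functions, online linear optimization

\section{Introduction}

We study the model of Kimber and Long \cite{kl}, but we allow the hidden function to take values in a real normed space $X$. A deterministic algorithm $A$ knows a class $\F$ of functions from $[0,1]$ to $X$ that contains the target $f$. In trial $t=0,1,\dots$ it is shown $x_t\in[0,1]$, predicts $\hat y_t\in X$, and is then told $f(x_t)$. Its error is $e_t=\|\hat y_t-f(x_t)\|$, and trial $0$ is not counted.

A \emph{loss function} is a convex function $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$. Let $L_\phi(A,\F,m)$ be the supremum of $\sum_{t\ge1}\phi(e_t)$ over all targets and all input sequences with at most $m$ counted trials, and let $\opt_\phi(\F,m)=\inf_A L_\phi(A,\F,m)$. We omit $m$ when the number of trials is unrestricted, and we write $\opt_p$ when $\phi(t)=t^p$. The algorithm $\linint$ of \cite{kl} interpolates linearly between the nearest earlier inputs on the two sides of $x_t$. If one side has no earlier input, it predicts the value at the nearest earlier input.

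Throughout, $K=-K$ is a convex subset of the unit ball of $X$ that contains a unit vector. For $1<q\le\infty$, let $\F_q(K)$ consist of the functions $f:[0,1]\to X$ for which there is $\rho\ge0$ with $\|\rho\|_q\le1$ and
\[
f(b)-f(a)\in\Big(\int_a^b\rho\Big)K\qquad\text{for all }a<b.
\]
When $K$ is the unit ball, $\F_\infty(K)$ is the class of $1$-Lipschitz curves. When $K=[-1,1]\subseteq\mathbb{R}$, we recover the class $\F_q$ of absolutely continuous functions with $\|f'\|_q\le1$. We always have $\F_\infty(K)\subseteq\F_q(K)$. We write $r=q/(q-1)$, with $r=1$ for $q=\infty$.

For $q\ge2$ and $\epsilon\in(0,1)$, Kimber and Long \cite{kl} showed that $\opt_1(\F_q)=\infty$ and $\opt_{1+\epsilon}(\F_q)=O(\epsilon^{-1})$. In the same range, Long \cite{long} proved that $\opt_1(\F_q,m)=\Theta(\sqrt{\log m})$, and Geneson \cite{gen} proved that $\opt_{1+\epsilon}(\F_q)=\Theta(\epsilon^{-1/2})$. For $1<q<2$, Geneson and Zhou \cite{gz} found that $\opt_2(\F_q)=\Theta(r)$, and Xie \cite{xie} found that $\opt_{1+\epsilon}(\F_q)=O(r+\epsilon^{-1})$. Other domains are studied in \cite{gz,gsw,dmm}. We know of no earlier treatment of these classes for a general space of values.

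The bounds of Long and Geneson both have the form $\sqrt n$ of a regret bound, with $n=\log m$ and $n=1/\epsilon$. We ask whether they really are regret bounds. Vector-valued functions give a test, since the regret of online linear optimization varies between $\sqrt n$ and $n$ with the geometry.

For $z\in X^*$, let $h(z)=\sup_{u\in K}z(u)$. For nonnegative weights $a=(a_0,\dots,a_{n-1})$, define
\[
R_K[a]=\sup\ \E\, h\Big(\sum_{j=0}^{n-1}\tau_j\xi_j\Big).
\]
Here the $\tau_j$ are independent uniform signs, and the supremum is over functionals $\xi_j\in X^*$ that may depend on $\tau_0,\dots,\tau_{j-1}$ and satisfy $\|\xi_j\|\le a_j$. Let $R_K(n)$ be the value for $n$ weights equal to $1$. This is the unnormalized sequential Rademacher complexity of Rakhlin, Sridharan and Tewari \cite{rst}. For closed $K$ in finite dimensions, the minimax regret in $n$ rounds of online linear optimization over $K$, against functionals of norm at most $1$, lies between $R_K(n)$ and $2R_K(n)$; see \cite{rst,sst}. Our first theorem answers the question in every space.

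\begin{thm}\label{main}
For all $X$ and $K$, all $\epsilon\in(0,1)$ and all $1<q\le\infty$,
\[
\opt_{1+\epsilon}(\F_q(K))=\Theta\Big(R_K(\lceil1/\epsilon\rceil)+\sqrt{r/\epsilon}+r\Big).
\]
For $q\ge2$ this is $\Theta(R_K(\lceil1/\epsilon\rceil))$. The constants are absolute, and $\linint$ attains the upper bound.
\end{thm}

Thus the cost of the geometry and the cost of a small $q$ add rather than multiply. The second theorem describes the correspondence more precisely. Each scale $2^{-k}$ is one round of linear optimization, and the loss function sets the stakes of that round.

\begin{thm}\label{mainloss}
Let $\phi$ be a loss function and $m\ge1$. Let $\lambda=(\lambda_0,\dots,\lambda_{\lfloor\log_2m\rfloor})$, where $\lambda_k=2^k\phi(2^{-k})$. For all $X$ and $K$ and all $2\le q\le\infty$,
\[
\tfrac19R_K[\lambda]\le\opt_\phi(\F_q(K),m)\le L_\phi(\linint,\F_q(K),m)\le17R_K[\lambda].
\]
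\end{thm}

The correspondence also holds for each set of inputs separately. Let $E\subseteq[0,1]$ be closed with $0,1\in E$, and call the components of $[0,1]\setminus E$ its \emph{gaps}. Let $\opt_1(\F;E)$ be the optimal error when the algorithm knows that all inputs lie in $E$. Put $b(\ell)=1+\lfloor\log_2(1/\ell)\rfloor$.

\begin{thm}\label{mainset}
If $E$ has positive measure, then $\opt_1(\F_\infty(K);E)=\infty$. Otherwise, with absolute constants,
\[
\opt_1(\F_\infty(K);E)=\Theta\Big(\sum_{\text{gaps }G}|G|\,R_K\big(b(|G|)\big)\Big).
\]
\end{thm}

The upper bound in \cite{gen} rests on an exact formula for the growth of $\int(f')^2$ under interpolation, which is special to inner product spaces. Instead, we write the total error of $\linint$ in dual form and run a regret-minimizing strategy along the nested intervals that contain each point. This strategy appears only in the analysis, which is why one algorithm is optimal for all geometries. For the lower bounds we use dyadic stages, as in \cite{long,gen}. Our adversary fixes the increments of the target in advance and chooses only their order.

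\section{Sharp bounds for general norms and loss functions}

We prove the upper bounds of Theorems \ref{main} and \ref{mainloss} first, then the lower bounds, and then we give some consequences. We drop the subscript from $R_K$. Note that $h$ is a seminorm with $h(z)\le\|z\|$, and that $\phi(t)/t$ is nondecreasing, so $\lambda_0\ge\lambda_1\ge\cdots$.

A \emph{tree of depth $n$ in $K$} is a family of points $u_\sigma\in K$, indexed by the strings $\sigma$ of at most $n$ signs, such that $u_\sigma=\frac12(u_{\sigma+}+u_{\sigma-})$ whenever $|\sigma|<n$. We write
\[
d_\sigma=\tfrac12(u_{\sigma+}-u_{\sigma-}),\qquad \Delta_j=2^{-j}\sum_{|\sigma|=j}\|d_\sigma\|.
\]
The first lemma collects standard properties of $R$.

\begin{lem}\label{basic}
\begin{enumerate}
\item[(a)] $R[a]$ is positively homogeneous and nondecreasing in each weight. If $a$ is partitioned into subsequences $a'$ and $a''$, then $R[a']\le R[a]\le R[a']+R[a'']$.
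\item[(b)] $\max(\|a\|_\infty,\|a\|_2/\sqrt3)\le R[a]\le\|a\|_1$.
\item[(c)] $R[a]$ is the supremum of $\sum_{j<n}a_j\Delta_j$ over the trees of depth $n$ in $K$.
\item[(d)] $R(kn)\ge\sqrt{k/3}\,R(n)$ for all positive integers $k$ and $n$.
\end{enumerate}
\end{lem}

\begin{proof}
For the last inequality in (a), use the triangle inequality for $h$, and bound each of the two sums after conditioning on the signs of the other subsequence. The rest of (a) is immediate, as is the upper bound in (b).

Taking the $\xi_j$ to be multiples of a functional that norms a unit vector of $K$ gives $R[a]\ge\E|T|$, where $T=\sum_ja_j\tau_j$. Jensen's inequality gives $\E|T|\ge\|a\|_\infty$. H\"older's inequality and $\E T^4\le3\|a\|_2^4$ give $\E|T|\ge\|a\|_2/\sqrt3$.

For (c), any choice of leaves $u_\tau\in K$ determines a tree, and
\[
\E\Big[\Big(\sum_j\tau_j\xi_j\Big)(u_\tau)\Big]=\sum_j\E\big[\xi_j(d_{\tau_0\cdots\tau_{j-1}})\big].
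\]
The supremum over the leaves and then over the $\xi_j$ is $R[a]$. In the other order it is $\sup\sum_ja_j\Delta_j$.

For (d), divide $kn$ signs into $n$ consecutive groups of $k$, with sums $T_j$. Let $\tau_j'$ be the sign of $T_j$, or the first sign of the group if $T_j=0$. The $\tau'_j$ are independent uniform signs, and they are independent of the $|T_j|$. Given functionals $\xi_j$ for $n$ rounds, use $\xi_j(\tau'_0,\dots,\tau'_{j-1})$ throughout group $j$. Conditioning on $\tau'$ gives $\E h(\sum_jT_j\xi_j)\ge\E|T_0|\cdot\E h(\sum_j\tau'_j\xi_j)$, and $\E|T_0|\ge\sqrt{k/3}$.
\end{proof}

The next lemma is the regret bound of \cite{rst}, in a form that needs no compactness. Its proof uses the relaxation of Rakhlin, Shamir and Sridharan \cite{rss}. The use of regret bounds as pathwise martingale inequalities comes from Rakhlin and Sridharan \cite{rs}.

\begin{lem}\label{regret}
Fix $a=(a_0,\dots,a_{n-1})$. There is a rule that chooses $w_k\in X^{**}$ with $\|w_k\|\le1$ as a function of $g_0,\dots,g_{k-1}$, such that all $g_0,\dots,g_{n-1}\in X^*$ with $\|g_k\|\le a_k$ satisfy
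\[
h\Big(\sum_kg_k\Big)\le2R[a]+\sum_kw_k(g_k).
\]
\end{lem}

\begin{proof}
Let $V_k(z)=\sup\E h(z+2\sum_{j=k}^{n-1}\tau_j\xi_j)$, where $\xi_j$ depends on $\tau_k,\dots,\tau_{j-1}$ and $\|\xi_j\|\le a_j$. Each $V_k$ is convex and $1$-Lipschitz on $X^*$. Also $V_0(0)=2R[a]$ and $V_n=h$.

Let $z=g_0+\dots+g_{k-1}$, and let $w_k$ be a subgradient of $V_{k+1}$ at $z$, chosen as a function of $k$ and $z$. Then $\|w_k\|\le1$ and $V_{k+1}(z)\le V_{k+1}(z-2g_k)+2w_k(g_k)$. Hence
\begin{align*}
V_{k+1}(z+g_k)&\le\tfrac12V_{k+1}(z+2g_k)+\tfrac12V_{k+1}(z)\\
&\le\tfrac12V_{k+1}(z+2g_k)+\tfrac12V_{k+1}(z-2g_k)+w_k(g_k)\\
&\le V_k(z)+w_k(g_k),
\end{align*}
where the last step takes $\xi_k=g_k$ in the definition of $V_k$. Now sum over $k$.
\end{proof}

Fix a run of $\linint$ on a target $f\in\F_q(K)$ with associated function $\rho$. Repeated inputs cause no error, so we assume that the inputs are distinct. Replace $f$ by its piecewise linear interpolant at all the inputs, extended by constants, and replace $\rho$ by its average on each interval into which the inputs cut $[0,1]$. The errors are unchanged, $\|\rho\|_q\le1$ still holds, and now $f'$ is a step function with $f'(x)\in\rho(x)K$. If $q=\infty$, we take $\rho=1$. In pointwise statements we ignore the finitely many inputs.

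If $x_t$ lies outside the convex hull of the earlier inputs, then $e_t$ is at most the integral of $\rho$ between $x_t$ and that hull. These intervals are disjoint, so the errors in all such \emph{outer} trials add up to at most $1$.

In every other trial, $x_t$ \emph{splits} an open interval $I$ between adjacent earlier inputs into a left part $I^-$ and a right part $I^+$. Let $\theta=|I^-|/|I|$, and let $\chi_I$ be $1-\theta$ on $I^-$, $-\theta$ on $I^+$, and $0$ elsewhere. Then $\int\chi_I=0$, and the error $e_I$ of this trial satisfies
\begin{equation}\label{err}
e_I=\Big\|\int f'\chi_I\Big\|\le\int\rho\,|\chi_I|\le\int_I\rho\le1.
\end{equation}
If two different split intervals meet, then one lies in the left or right part of the other. The \emph{level} $k(I)$ is the integer $k\ge0$ with $4^{-k-1}<|I|\le4^{-k}$. For all $x$ and $k$,
\begin{equation}\label{four}
\sum_{I:\,k(I)=k}|\chi_I(x)|\le4.
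\end{equation}
Indeed, if $x\in I$, then $|I|\,|\chi_I(x)|$ is the length of the part of $I$ that does not contain $x$. For the intervals of level $k$ that contain $x$, these parts are disjoint and lie in one interval of length at most $4^{-k}$. Since each $|I|$ exceeds $4^{-k-1}$, we get \eqref{four}. This inequality lets us treat a whole level as one round, however many unbalanced splits it contains.

\begin{lem}\label{key}
Let $a=(a_k)$ be nonnegative weights indexed by finitely many consecutive levels. Let $\mathcal I$ be a family of split intervals at these levels, with union $U$. There is a real step function $S$ such that
\[
\sum_{I\in\mathcal I}a_{k(I)}e_I\le8R[a]\int_U\rho+\int_0^1\rho S,
\]
where $\int_0^1S=0$, $\|S\|_2\le4\|a\|_2$, and $\|S\|_r=O(\sqrt r\,\|a\|_2)$.
\end{lem}

\begin{proof}
For $I\in\mathcal I$, choose $\xi_I\in X^*$ with $\|\xi_I\|\le a_{k(I)}$ and $\xi_I(\int f'\chi_I)=a_{k(I)}e_I$. Define
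\[
g_k(x)=\sum_{I\in\mathcal I:\,k(I)=k}\chi_I(x)\,\xi_I .
\]
By \eqref{four}, $\|g_k(x)\|\le4a_k$. For each $x$, apply the rule of Lemma \ref{regret} with weights $4a$ to the sequence $(g_k(x))_k$, in order of increasing $k$. Let $w_k(x)$ be the resulting functionals, let $D_k(x)=w_k(x)(g_k(x))$, and let $S=\sum_kD_k$. The $g_k$ and $S$ vanish outside $U$. Since $f'(x)\in\rho(x)K$,
\[
\sum_{I\in\mathcal I}a_{k(I)}e_I=\int_U\Big(\sum_kg_k(x)\Big)(f'(x))\,dx\le\int_U\rho\,h\Big(\sum_kg_k\Big)\le\int_U\rho\,(8R[a]+S).
\]

If $I$ has level $k$, then $\chi_J$ is constant on $I$ for every split interval $J$ of smaller level. So each $g_j$ with $j<k$ is constant on $I$, and therefore so are $w_k$ and each $D_j$ with $j<k$. Thus $D_k$ is a linear combination of the mean-zero functions $\chi_I$ of level $k$, and all earlier $D_j$ are constant on the support of each of them. It follows that $(D_k)$ is a martingale difference sequence for Lebesgue measure on $[0,1]$, with $|D_k|\le4a_k$.

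This gives $\int S=0$, and orthogonality gives the bound on $\|S\|_2$. By the Azuma--Hoeffding inequality, the set where $|S|>4t\|a\|_2$ has measure at most $2e^{-t^2/2}$. Integrating this tail bound gives the bound on $\|S\|_r$.
\end{proof}

\begin{thm}\label{upper}
Let $\lambda$ be as in Theorem \ref{mainloss}. For all $1<q\le\infty$,
\[
L_\phi(\linint,\F_q(K),m)\le8R[\lambda]+O\big(\sqrt r\,\|\lambda\|_2+r\lambda_0\big).
\]
If $q\ge2$, then the left side is at most $17R[\lambda]$.
\end{thm}

\begin{proof}
Let $n=\lfloor\log_2m\rfloor$. Every error $e$ is at most $1$, so $\phi(e)\le\lambda_0e$. In particular the outer trials contribute at most $\lambda_0$. Call a split interval $I$ \emph{light} if $\int_I\rho\le|I|^{1/2}$, and \emph{heavy} otherwise.

By \eqref{err}, a light interval of level $k$ has $e_I\le2^{-k}$, and hence $\phi(e_I)\le\lambda_ke_I$. Those with $k>n$ have $e_I\le1/m$, so together they contribute at most $\lambda_0$. By Lemma \ref{key} and H\"older's inequality, those with $k\le n$ contribute at most $8R[\lambda]+\|S\|_r$.

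If $q\ge2$, then no interval is heavy by the Cauchy--Schwarz inequality, and $r\le2$. By Lemma \ref{basic}(b), the total loss is at most
\[
2\lambda_0+8R[\lambda]+4\|\lambda\|_2\le(10+4\sqrt3)R[\lambda]\le17R[\lambda].
\]

Now let $q<2$. On a heavy interval $I$ of level $k$, the average of $\rho$ exceeds $2^k$, so Jensen's inequality gives $\int_I\rho^q\ge2^{k(q-1)}\int_I\rho$. The maximal heavy intervals of level $k$ are disjoint, so the integral of $\rho$ over their union is at most $2^{-k(q-1)}$. By \eqref{err} and \eqref{four},
\[
\sum_{I\text{ heavy}}e_I\le4\sum_{k\ge0}2^{-k(q-1)}\le\frac8{q-1}\le8r.
\]
The heavy intervals therefore contribute at most $8r\lambda_0$.
\end{proof}

For $\phi(t)=t^{1+\epsilon}$ we have $\lambda_k=2^{-k\epsilon}$. Let $N=\lceil1/\epsilon\rceil$, and cut $\lambda$ into blocks of $N$ consecutive weights, numbered from $0$. The weights in block $i$ are at most $2^{-i}$, and those in block $0$ are at least $\frac12$. By Lemma \ref{basic}(a), for all $m\ge2^N$,
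\begin{equation}\label{power}
\tfrac12R(N)\le R[\lambda]\le2R(N),\qquad\|\lambda\|_2^2\le2N.
\end{equation}
Since $\linint$ does not depend on $m$, we obtain the upper bound of Theorem \ref{main}.

\begin{cor}\label{uppercor}
For $\epsilon\in(0,1)$ and $1<q\le\infty$, the total $(1+\epsilon)$-error of $\linint$ on $\F_q(K)$ is $O(R(\lceil1/\epsilon\rceil)+\sqrt{r/\epsilon}+r)$.
\end{cor}

For the lower bounds, we turn a tree into an adversary. Two consecutive increments of a function can be exchanged without changing their sum. The paths obtained by repeated exchanges trace out a diamond graph, and the connection between diamonds and trees in Banach spaces is familiar from \cite{js,ost}. We state the lemma in the generality needed in Section \ref{sets}.

\begin{lem}\label{swap}
Let $(u_\sigma)$ be a tree of depth $n$, let $\delta>0$, let $z_0<\dots<z_{2^n}$ lie in $[0,1]$, and let $F:[0,1]\to X$. Put $y_0=0$ and $y_{2^n}=2^n\delta u_\emptyset$. Against any algorithm, an adversary can present the points $z_i$ with $0<i<2^n$ once each, and reveal values $F(z_i)+y_i$, so that the following hold.
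\begin{enumerate}
\item[(i)] The increments $y_i-y_{i-1}$ are the vectors $\delta u_\sigma$ with $|\sigma|=n$, in some order.
\item[(ii)] The trials correspond bijectively to the strings $\sigma$ with $|\sigma|<n$, and the trial for $\sigma$ has error at least $2^{n-|\sigma|-1}\delta\|d_\sigma\|$.
\end{enumerate}
\end{lem}

\begin{proof}
In order of increasing length, each string $\sigma$ is assigned a range of indices $[i,i+M]$, where $M=2^{n-|\sigma|}$, whose two end values are already fixed and satisfy $y_{i+M}-y_i=M\delta u_\sigma$. The empty string is assigned $[0,2^n]$.

If $|\sigma|<n$, the adversary presents $z_{i+M/2}$ and considers the two candidates $y_i+\frac M2\delta u_{\sigma+}$ and $y_i+\frac M2\delta u_{\sigma-}$ for $y_{i+M/2}$. They differ by $M\delta d_\sigma$, so one of them gives an error of at least $\frac M2\delta\|d_\sigma\|$. The adversary uses that candidate. It assigns the left half of the range to the corresponding child of $\sigma$, and the right half to the other child. The required identity holds on the right half because $u_{\sigma+}+u_{\sigma-}=2u_\sigma$. For $|\sigma|=n$, the identity is (i).
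\end{proof}

\begin{thm}\label{lower}
With $\lambda$ as in Theorem \ref{mainloss}, we have $\opt_\phi(\F_\infty(K),m)\ge\frac19R[\lambda]$.
\end{thm}

\begin{proof}
Write $v=\opt_\phi(\F_\infty(K),m)$, and let $u\in K$ be a unit vector. The inputs $x_0=0$, $x_1=1$ and the targets $f(x)=\pm xu$ show that $v\ge\phi(1)=\lambda_0$.

Let $a=(\lambda_1,\lambda_3,\dots)$ be the subsequence of $\lambda$ with odd indices, and let $n$ be its length, so that $2^n\le m$. If $n=0$ we are done. Otherwise, take any tree of depth $n$ in $K$. Reveal $f(0)=0$ in trial $0$, and apply Lemma \ref{swap} with $z_i=i2^{-n}$, $\delta=2^{-n}$ and $F=0$. By (i), the linear interpolant of the points $(z_i,y_i)$ has all its slopes in $K$, so it belongs to $\F_\infty(K)$.

For all $t\ge0$ we have
\[
\phi(2^{-j-1}t)\ge2^{-j-1}\lambda_{2j+1}(t-2^{-j}).
\]
This is trivial for $t<2^{-j}$, and otherwise it follows from the monotonicity of $\phi(t)/t$. By (ii), the total loss is at least
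\[
\sum_{j<n}\sum_{|\sigma|=j}\phi(2^{-j-1}\|d_\sigma\|)\ge\frac12\sum_{j<n}a_j(\Delta_j-2^{-j})\ge\frac12\sum_{j<n}a_j\Delta_j-\lambda_0.
\]
Lemma \ref{basic}(c) now gives $R[a]\le2v+2\lambda_0\le4v$. Since $\lambda_{2j+2}\le\lambda_{2j+1}$, Lemma \ref{basic}(a) gives $R[\lambda]\le\lambda_0+2R[a]\le9v$.
\end{proof}

Theorems \ref{upper} and \ref{lower} prove Theorem \ref{mainloss}. For Theorem \ref{main} we also need the terms that depend on $q$. These are already forced by functions with values on a line. The case $\gamma=1$ below is the bisection adversary of \cite{kl,gz}.

\begin{lem}\label{cascade}
For $1<q<2$ and $\epsilon\in(0,1)$, we have $\opt_{1+\epsilon}(\F_q(K))=\Omega(\sqrt{r/\epsilon}+r)$.
\end{lem}

\begin{proof}
The target will be $g(x)u$, where $u\in K$ is a unit vector and $g\in\F_q$. Let $c=e^{-1}$, and choose $\gamma\in(0,1]$ and an integer $n\ge1$ with $n\gamma^2\le r$. Begin with $g(x)=cx$ and $x_0=0$.

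In stage $j=0,\dots,n-1$, present the midpoint of each dyadic interval $I$ of length $2^{-j}$. If $g$ has slope $s$ on $I$, give the two halves of $I$ the slopes $s(1+\gamma)$ and $s(1-\gamma)$, in the order that makes the error larger. This preserves the values at the ends of $I$ and gives an error of at least $\gamma s|I|/2$. Hence the errors in each stage add up to at least $c\gamma/2$. By the concavity of $t^{q-1}$,
\[
\frac{1+\gamma}2(1+\gamma)^{q-1}+\frac{1-\gamma}2(1-\gamma)^{q-1}\le(1+\gamma^2)^{q-1}.
\]
The left side is the factor by which a stage multiplies $\int|g'|^q$. So at the end $\int|g'|^q\le c^qe^{(q-1)r}=1$.

Let $N=\lceil1/\epsilon\rceil$. If $N\ge r$, take $n=N$ and $\gamma=\sqrt{r/N}$. Then $2^{-j\epsilon}\ge\frac12$ for $j<N$, and $\gamma^\epsilon\ge N^{-\epsilon/2}\ge2^{-1/2}$. By convexity, the $2^j$ trials of stage $j$ have total loss at least $2^{-j\epsilon}(c\gamma/2)^{1+\epsilon}=\Omega(\gamma)$. The total is $\Omega(\sqrt{rN})$, and $\sqrt{rN}\ge\max(\sqrt{r/\epsilon},r)$.

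If $N<r$, take $n=\lfloor r\rfloor$ and $\gamma=1$. In each stage exactly one interval has nonzero slope, and its trial has error at least $c/2$. The total loss is $\Omega(r)$, and $r\ge\sqrt{r/\epsilon}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The upper bound is Corollary \ref{uppercor}. Theorem \ref{lower} and \eqref{power} give the lower bound $\frac1{18}R(\lceil1/\epsilon\rceil)$ for every $q$. For $q\ge2$ this dominates the other two terms up to a constant factor, by Lemma \ref{basic}(b). For $q<2$ those terms come from Lemma \ref{cascade}.
\end{proof}

We now give three consequences. The first identifies the spaces in which the order $\epsilon^{-1}$ of the original bound of Kimber and Long is correct.

\begin{cor}\label{super}
Let $K$ be the unit ball of a nonzero Banach space $X$, and let $q\ge2$. If $X$ is not superreflexive, then $\opt_{1+\epsilon}(\F_q(K))=\Theta(\epsilon^{-1})$. If $X$ is superreflexive, then $\opt_{1+\epsilon}(\F_q(K))=O(\epsilon^{-\alpha})$ for some $\alpha<1$. Here $\alpha$ and the constants may depend on $X$.
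\end{cor}

\begin{proof}
James \cite{james} proved that if $X$ is not superreflexive, then for some $\delta>0$ its unit ball contains trees of every depth with all $\|d_\sigma\|\ge\delta$. By Lemma \ref{basic}, $\delta n\le R(n)\le n$. Pisier \cite{pisier} proved that if $X$ is superreflexive, then there are $s\in[2,\infty)$ and $C$ such that every tree in its unit ball has $\sum_\sigma2^{-|\sigma|}\|d_\sigma\|^s\le C$. Lemma \ref{basic}(c) and H\"older's inequality then give $R(n)\le C^{1/s}n^{1-1/s}$. Apply Theorem \ref{main}.
\end{proof}

The second gives the cost of predicting $d$ outputs at once.

\begin{cor}\label{lp}
Let $K$ be the unit ball of $X=\ell_s^d$, let $s'$ be the conjugate exponent of $s$, and let $q\ge2$. With absolute constants,
\[
\opt_{1+\epsilon}(\F_q(K))=
\begin{cases}
\Theta\big(\epsilon^{-1/2}\min(\epsilon^{-1},s',\log_2(2d))^{1/2}\big)&\text{if }1\le s\le2,\\[2pt]
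\Theta\big(\epsilon^{-1/2}\min(\epsilon^{-1},d)^{1/2-1/s}\big)&\text{if }2\le s\le\infty.
\end{cases}
\]
\end{cor}

\begin{proof}
Here $h=\|\cdot\|_{s'}$. The required estimates for $R(n)$ are standard, and we recall their proofs.

Let $s\ge2$. Applying $\frac12(|y+z|^{s'}+|y-z|^{s'})\le|y|^{s'}+|z|^{s'}$ in each coordinate and each round gives $R(n)\le n^{1/s'}$. Comparison with the Euclidean norm gives $R(n)\le d^{1/2-1/s}\sqrt n$. Conversely, let $k=\min(n,d)$, and use each of $k$ coordinate functionals in $\lfloor n/k\rfloor$ rounds. This gives $R(n)=\Omega(k^{1/s'}\sqrt{n/k})$, which matches the upper bounds.

Let $s\le2$, and put $t=\min(s',\max(2,\log_2d))$, so that $\|z\|_{s'}\le\|z\|_t\le2\|z\|_{s'}$. The inequality $\frac12(\|y+z\|_t^2+\|y-z\|_t^2)\le\|y\|_t^2+(t-1)\|z\|_t^2$ for $t\ge2$ (see \cite{bcl}) gives $R(n)\le2\sqrt{tn}$. Also $R(n)\le n$. Conversely, let $k=\lfloor\min(n,s',\log_2(2d))\rfloor$. Index $2^{k-1}$ coordinates by the vectors $\sigma\in\{\pm1\}^k$ with $\sigma_1=1$, and let $v_i=(\sigma_i/2)_\sigma$ for $1\le i\le k$. Then $\|v_i\|_{s'}\le1$ and $\|\sum_ic_iv_i\|_{s'}\ge\frac12\sum_i|c_i|$. Using each $v_i$ in $\lfloor n/k\rfloor$ rounds gives $R(n)=\Omega(\sqrt{kn})$.
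\end{proof}

The third concerns the original real-valued classes. It determines exactly which convex loss functions allow finite total loss.

\begin{cor}\label{test}
For every loss function $\phi$ and every $q>1$, $\opt_\phi(\F_q)$ is finite if and only if $\int_0^1\phi(t)^2t^{-3}\,dt$ is finite. For $q\ge2$, with absolute constants,
\[
\opt_\phi(\F_q)=\Theta\Big(\phi(1)+\Big(\int_0^1\frac{\phi(t)^2}{t^3}\,dt\Big)^{1/2}\Big).
\]
\end{cor}

\begin{proof}
For $K=[-1,1]$, orthogonality and Lemma \ref{basic}(b) give $\|\lambda\|_2/\sqrt3\le R[\lambda]\le\|\lambda\|_2$. Since $\phi(t)/t$ is nondecreasing, the integral lies between $\ln2\sum_{k\ge1}\lambda_k^2$ and $\ln2\sum_{k\ge0}\lambda_k^2$. Let $m\to\infty$ in Theorems \ref{upper} and \ref{lower}.
\end{proof}

For example, a loss function equal to $t/\ln^\beta(e/t)$ on $(0,1]$, with $\beta\ge0$, allows finite total loss exactly when $\beta>\frac12$.

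\section{Sharp bounds for general input sets}\label{sets}

In this section we prove Theorem \ref{mainset}, starting with finite sets. Write $H(E)=\sum_G|G|R(b(|G|))$, where the sum is over the gaps of $E$.

\begin{thm}\label{setupper}
If $E$ is finite, then the total absolute error of $\linint$ on $\F_\infty(K)$ with inputs in $E$ is $O(H(E))$.
\end{thm}

\begin{proof}
For $i\ge0$, let $\mathcal I_i$ consist of the split intervals whose levels are among the $2^i$ integers from $2^i-1$ to $2^{i+1}-2$, and let $U_i$ be their union. Apply Lemma \ref{key} with all weights equal to $1$. Since $\rho=1$ and $\int S=0$, the errors on $\mathcal I_i$ add up to at most $8R(2^i)|U_i|$.

Up to finitely many points, $U_i$ is a union of gaps $G$ with $|G|\le4^{1-2^i}$, and these have $b(|G|)\ge2^i$. Including the outer trials, the total error is at most
\[
1+8\sum_G|G|\sum_{i:\,2^i\le b(|G|)}R(2^i).
\]
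By Lemma \ref{basic}(d), $R(2^i)\le\sqrt3\,2^{-(j-i)/2}R(2^j)$ for $i\le j$. So the inner sum is $O(R(b(|G|)))$. Finally, $H(E)\ge1$.
\end{proof}

For the lower bound, gaps of very different lengths may be interleaved, and a trial aimed at one group of gaps could reveal information about another. We avoid this by treating the groups in order of decreasing length, and making each new part of the target vanish at all earlier inputs.

\begin{thm}\label{setlower}
If $E$ is finite, then $\opt_1(\F_\infty(K);E)=\Omega(H(E))$.
\end{thm}

\begin{proof}
For $i\ge2$, let $W_i$ be the union of the gaps $G$ with $2^i\le b(|G|)<2^{i+1}$. Each of these gaps has length at most $\delta_i=2^{1-2^i}$. Let $n_i=2^{i-2}$. By Lemma \ref{basic}(c), some tree of depth $n_i$ in $K$ has $\sum_j\Delta_j\ge R(n_i)/2$. Replace each $u_\sigma$ by $(u_\sigma-u_\emptyset)/2$. This gives a tree $T_i$ in $K$ with root $0$ and $\sum_j\Delta_j\ge R(n_i)/4$.

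The adversary reveals $f(0)=0$ and then plays phases $i=2,3,\dots$, of which only finitely many contain trials. Phase $i$ determines a function $f_i$, and the target is $f=\sum_if_i$.

At the start of phase $i$, the earlier inputs cut $[0,1]$ into \emph{cells}. Moving from left to right in each cell, cut off consecutive \emph{pieces} with endpoints in $E$, ending each piece at the first point of $E$ at which it meets $W_i$ in measure at least $\delta_i$. This measure is then less than $2\delta_i$. In each cell, group consecutive pieces into as many \emph{blocks} of $2^{n_i}$ pieces as possible. In each block, apply Lemma \ref{swap} to the endpoints of its pieces, with the tree $T_i$, with $\delta=\delta_i$, and with $F=\sum_{j<i}f_j$.

If a piece $P$ receives the increment $\delta_iu_\sigma$, let $f_i'=\delta_iu_\sigma/|P\cap W_i|\in K$ on $P\cap W_i$. Let $f_i'=0$ everywhere else, and let $f_i(0)=0$. Since $T_i$ has root $0$, the function $f_i$ vanishes outside the interiors of the blocks, and in particular at the inputs of all earlier phases. Hence $f$ agrees with every revealed value. The sets $W_i$ are disjoint, so $f\in\F_\infty(K)$.

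Phase $j$ has at most $1/\delta_j$ pieces, and so at most that many trials. The number of cells in phase $i$ is therefore at most $1+\sum_{j=2}^{i-1}2^{2^j-1}\le2^{2n_i}$. Each block meets $W_i$ in measure less than $2^{n_i+1}\delta_i=4\cdot2^{-3n_i}$, and so does the part of each cell that lies outside its blocks. Thus the number of blocks is at least
\[
\frac{|W_i|-4\cdot2^{-n_i}}{2^{n_i+1}\delta_i}.
\]
By Lemma \ref{swap}(ii), each block gives total error at least $2^{n_i-1}\delta_i\sum_j\Delta_j\ge2^{n_i-3}\delta_iR(n_i)$. So phase $i$ gives total error at least $\frac1{16}(|W_i|-4\cdot2^{-n_i})R(n_i)$.

By Lemma \ref{basic}, each gap $G\subseteq W_i$ has $R(b(|G|))\le R(8n_i)\le8R(n_i)$. The gaps with $b(|G|)\le3$ contribute at most $3$ to $H(E)$, and $\sum_i2^{-n_i}R(n_i)\le\sum_{n\ge1}n2^{-n}=2$. Hence
\[
\opt_1(\F_\infty(K);E)\ge\frac{H(E)-3}{128}-\frac12.
\]
The inputs $0$ and $1$ also show that $\opt_1(\F_\infty(K);E)\ge1$. Together these give $H(E)\le195\opt_1(\F_\infty(K);E)$.
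\end{proof}

\begin{proof}[Proof of Theorem \ref{mainset}]
Every run uses finitely many inputs, and $\linint$ does not depend on $E$. By Theorems \ref{setupper} and \ref{setlower}, $\opt_1(\F_\infty(K);E)=\Theta(\sup H(E'))$, where the supremum is over finite sets $E'$ with $\{0,1\}\subseteq E'\subseteq E$.

Let $\ell_{E'}(x)$ be the length of the gap of $E'$ that contains $x$. Then $H(E')=\int_0^1R(b(\ell_{E'}(x)))\,dx$, and the integrand is nondecreasing in $E'$. If $E$ has measure zero, this shows that $H(E')\le H(E)$.

Now let $E'$ run through an increasing sequence whose union is dense in $E$ and contains the endpoints of all gaps of $E$. For $x$ in a gap $G$ of $E$, eventually $\ell_{E'}(x)=|G|$. For $x\in E$ outside the countable union, $\ell_{E'}(x)\to0$, so the integrand tends to infinity by Lemma \ref{basic}(b). By monotone convergence, $H(E')$ tends to $H(E)$ if $E$ has measure zero, and to infinity otherwise.
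\end{proof}

For the unit ball of a Banach space that is not superreflexive, $R(n)$ has order $n$. Lipschitz curves in such a space can therefore be learned on $E$ with finite absolute error if and only if $E$ has measure zero and $\sum_G|G|\log(1/|G|)<\infty$. These are the Beurling--Carleson sets of complex analysis \cite{carleson}. In a Hilbert space, the logarithm is replaced by its square root.

\section{Discussion}

Theorem \ref{main} reduces the order of $\opt_p(\F_q(K))$, for all $1<p<2$ and $q>1$, to a question about online linear optimization. Any upper or lower bound on $R_K$ now gives the corresponding bound for learning smooth functions.

We have not tried to optimize the constants. Lemmas \ref{basic}(c) and \ref{swap} give $\opt_1(\F_\infty(K),2^n)\ge\frac12R_K(n)$, and the same factor $\frac12$ appears in Long's formula $\opt_1(\F_2,m)=\frac12\sqrt{\log_2m}\pm O(1)$ \cite{long}. We do not know whether this lower bound is asymptotically exact for every $K$.

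The proof of Theorem \ref{mainloss} uses convexity only through the monotonicity of $\phi(t)/t$. For a loss that is merely nondecreasing, the weights $\lambda_k$ can oscillate, and we do not know whether $R_K[\lambda]$ still gives the right order in every space.

Finally, the learning problem makes sense for Lipschitz curves in any metric space, where neither $\linint$ nor $R_K$ is defined. By Corollary \ref{super}, this purely metric quantity detects superreflexivity among Banach spaces. It would be interesting to find its order in nonlinear spaces such as the Heisenberg group.

\end{document}
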